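# The Price of Safety for Rational Defenders in Known Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a defender that learns to best respond to stationary attackers can also keep its equilibrium guarantee against all attackers. The setting is a known finite zero-sum Markov game with observed actions and discount factor $1-\lambda$. It is played once, and transitions may be irreversible. We prove that if some strategy has normalized regret at most $\rho$ against every stationary attacker, then some strategy has both regret and worst-case loss below the value at most $(\rho+\lambda)\,\mathrm{polylog}(1/\lambda)$. The polylogarithm depends only on the numbers of states and attacker actions. We also show that the regret bound must be uniform over attackers. In an eight-state game, regret $O(\sqrt\lambda)$ is achievable with an attacker-dependent constant, yet every defender with vanishing regret can be driven to a payoff near 0, although the value is near 1.**

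***Index Terms*—Markov games, learning, rationality, safety, regret.**

## I. Introduction

A defender of critical infrastructure wants to exploit an attacker who follows a fixed routine, without being exploited by one who only pretends to. Hao et al. [10] address the first goal with their adaptive Markov strategy (AMS) for smart grids. Following [2], [3], they require *rationality*, or convergence to a best response against stationary attackers, and *convergence* in self-play. Their theorems give no rate and do not cover arbitrary attackers. It is natural to ask how far such guarantees can be strengthened to include *safety*, meaning the equilibrium payoff against everyone.

The two goals are compatible in repeated games [6], [17], where finer trade-offs are also known [7], [16]. In Markov games, safe benchmarks above the value are attainable under a recurrence assumption [14]. For episodic games, the empirical Nash-value regret of [13] captures both goals, and a square-root rate was recently obtained in [12]. All these settings let the defender recover from a mistake. For general games, Mertens and Neyman [15] provide safety alone, and Grand-Clément and Vieille [8] study simple strategies that secure the value against stationary opponents.

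Without recovery, it is not enough to revert to equilibrium play once the attacker is seen to change. In the Big Match [1], a learner who commits at a predictable moment loses everything to a single deviation.

We show that a regret bound that is uniform over stationary attackers can nevertheless always be made safe. In every known finite zero-sum game with observed actions, this holds at the same discount factor, with the same bound up to an additive $\lambda$ and logarithmic factors (Theorem 1). In contrast, learning each stationary attacker at its own pace can force the defender to give up essentially the whole value (Theorem 2). To our knowledge, neither statement has been published before.

Section II gives the model. Section III proves the positive result, Section IV presents the counterexample, and Section V concludes.

## II. Problem Formulation

### A. Threat Model

Both players know the game and observe past states and actions. An attacker strategy $\tau$ may depend on the whole history. It is *stationary* if it draws its action at each state $s$ from a fixed distribution $y(s)$. The defender does not know which attacker it faces.

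### B. Markov Games

The game has a set $S$ of $n$ states, an initial state $s_0$, finite action sets $A$ for the defender and $B$ for the attacker with $|B|=m\ge2$, and a transition function. The defender's payoff is $R(s,a,b)\in[0,1]$. For $\lambda\in(0,1/2]$, the defender maximizes and the attacker minimizes

$$\gamma(\sigma,\tau)=E\sum_{t\ge0}\lambda(1-\lambda)^tR(s_t,a_t,b_t).$$

In Section III we use an equivalent description. After each round the game ends with probability $\lambda$. It then enters a terminal state worth 1 with probability $R(s_t,a_t,b_t)$, and one worth 0 otherwise. For a function $f$ on states, $Pf(s,a,p)$ denotes its expectation at the next state when the attacker uses the mixed action $p$.

Let $v$ be the value function, which the defender can guarantee with a stationary strategy [18]. Let $g_y$ be the value of a best response to a stationary $y$, and define

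$$\Delta_y(s,a)=g_y(s)-Pg_y(s,a,y(s))\in[0,1].$$

The *regret* of $\sigma$ against $y$ is $g_y(s_0)-\gamma(\sigma,y)$. By telescoping, it equals $E\sum_t\Delta_y(s_t,a_t)$. For any stopping time $\theta$, it is at most

$$E\sum_{t<\theta}\Delta_y(s_t,a_t)+\Pr(\text{the game is not over at }\theta).\tag{1}$$

## III. Safe Adaptive Protection

The criteria of [10] concern the limit of the defender's strategy, which says little after an irreversible loss. We therefore state ours in terms of payoffs.

**Rationality.** A strategy is *$\rho$-rational* if its regret is at most $\rho$ against every stationary attacker.

**Safety.** A strategy $\sigma$ is *$\varepsilon$-safe* if $\gamma(\sigma,\tau)\ge v(s_0)-\varepsilon$ for every $\tau$.

Given a $\rho$-rational strategy $\sigma$ and one attacker $\tau$, we build a strategy that remains rational and is safe against that $\tau$. The minimax theorem then removes the dependence on $\tau$.

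This exchange of quantifiers follows Hart's proof of calibration [11], and sorting rounds by their forecast also comes from calibration [5]. We further use three standard ideas: reading a Markov rule off visit frequencies [4], the stability of Markov chains under multiplicative perturbations [19], and the merging of forecasts [20].

### A. BMS: Branching Markov Strategy

Throughout this section, $O(\cdot)$ hides constants that depend only on $n$ and $m$. Put

$$L=\lceil2\ln(1/\lambda)\rceil,\quad H=\lceil L/\lambda\rceil,\quad Q=36L^2,\quad K=8mQ.$$

Fix $\sigma$, and fix an attacker $\tau$ that always gives every action probability at least $\lambda^2/m$. The *forecast* $\tau_t$ is the mixed action that $\tau$ prescribes in round $t$. The defender can compute it whoever the real attacker is.

*Definition 1:* Let $d(p,z)=\max_b(\sqrt{p_b}-\sqrt{z_b})^2$. For a mixed action $z$ and $r\in(0,1]$, the *cell* $(z,r)$ is the polytope of mixed actions $p$ with $d(p,z)\le r$. Its *rate* is $k=\min(1/2,Kr)$. An action $b$ is *common* if $z_b\ge Qr$, and *rare* otherwise.

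Every $p$ in the cell satisfies

$$|p_b/z_b-1|\le3\sqrt{r/z_b}\le\frac1{2L}\ \text{ for common }b,\qquad p(\text{rare})\le\frac{Kr}2.\tag{2}$$

In particular, $p(\text{rare})\le2k$.

*Definition 2:* The forecast is *trusted* until the first round $t$ in which

$$\prod_{i<t}\tau_i(b_i)<\lambda(H+1)^{-nm}\max_y\prod_{i<t}y(s_i,b_i).\tag{3}$$

In round $t<H$, let $N$ be the largest power of two not exceeding the number of earlier visits to $s_t$. Let $z_t$ be the empirical distribution of the attacker's first $N$ actions there, and let $\xi_t=\min(1,L/N)$. At a first visit, take $z_t$ uniform and $\xi_t=1$. The *label* of the round is defined as follows.

- While the forecast is trusted, $r_t$ is the least integer power of two that is at least $\max(\xi_t,d(\tau_t,z_t))$. The label is the cell $(z_t,r_t)$ together with the vector $(\lfloor\log_2\tau_t(b)\rfloor)_{b\in B}$.
- Afterwards, $r_t$ is the least integer power of two that is at least $\xi_t$. The label is the cell alone.

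Along any play, each state receives $O(L^{m+2})$ distinct labels.

*Definition 3:* Suppose each state of a set $U\subseteq S$ has a cell and a *probe* $p$, which is a point of that cell. The *rehearsal* is the following simulated play from $s_0$.

- At an unmarked state of $U$, the defender draws its action from $\sigma$.
- The attacker plays each common $b$ with probability $(1-k)z_b$ and each rare $b$ with probability $(1-k)p_b$. With the remaining probability, which lies in $[0,2k]$ by (2), the rehearsal is aborted.
- A rare action $b$ *marks* the state where it was played with $b$.
- The rehearsal is aborted on entering a marked state, and it *exits* on entering $S\setminus U$.

The *signature* of a history consists of its current state and its marks. There are at most $D=n(m+1)^n$ signatures.

*Definition 4:* An *agent* $I$ of depth $j$ has distinct states $u_1,\dots,u_j$, forming a set $U_I$, a label for each of them, and signatures $\kappa_1,\dots,\kappa_j$, where $\kappa_i$ has current state $u_i$. In the rehearsal on $U_I$, let $E_I$ be the event that, for each $i\le j$, the play first leaves $\{u_1,\dots,u_{i-1}\}$ with signature $\kappa_i$. Define:

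- $\pi_I=\Pr(E_I)$;
- $\pi_I(\kappa)$, the probability that $E_I$ occurs and the rehearsal exits with signature $\kappa$;
- $\mu_I(\kappa,a)$, the expectation of $1_{E_I}$ times the number of rounds with signature $\kappa$ and action $a$, counted from the first arrival at $u_j$.

The agent's rule is $x_I(a\mid\kappa)\propto\mu_I(\kappa,a)$, computed with full-support probes. It is arbitrary where all these weights vanish.

The probes contribute the same factor to every history with a given signature. Hence any choice of probes gives the same rule wherever its weights are nonzero. We will choose probes only in the analysis.

BMS maintains a tree of agents. An agent plays until it meets a state outside $U_I$, which becomes its *fork*. From then on, it hands each excursion from the fork to a child chosen by the label. A child inherits its parent's data and appends the fork, the current label, and the parent's exit signature. It starts from that signature.

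**Algorithm 1** Description of BMS

```
 1: Create the root, with U empty and signature (s_0, no marks)
 2: for each round t, with s = s_t, do
 3:    Compute the label of the round and its rate k; I := root
 4:    while I has a fork or s is not in U_I do
 5:       if I has no fork then fork(I) := s
 6:       if fork(I) = s then
 7:          repeat
 8:             J := the unretired child of I with this label
                     (create one if there is none)
 9:             Retire J with probability k
10:          until J is unretired
11:          current(I) := J
12:       I := current(I)
13:    Play from x_I at the signature of I; update that signature
14:    if the attacker's action was rare then retire J
```

An *alarm* rings at round $H$, or as soon as the number of retirements exceeds $C_1L^4$. The constant $C_1=C_1(n,m)$ is fixed below. After the alarm, BMS plays an optimal stationary strategy forever.

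Write $I_t$ for the agent that plays round $t$. We record three facts.

1. In each round, exactly one agent on the descent has fork $s_t$. The label of $I_t$ at $s_t$ is the label of the round.
2. The rounds whose descent passes through a given agent form a continuous path: each starts in the state where the previous one ended. This follows by induction on depth, since children receive whole excursions from the fork. A child retired in line 14 still finishes its excursion.
3. The depth is at most $n$. Each agent has $O(L^{m+2})$ children, since each child needs a new label or an earlier retirement.

### B. Properties of the BMS

*Theorem 1:* For all $n$ and $m\ge2$ there is a constant $C$ with the following property. In every game of Section II and for every $\lambda\in(0,1/2]$, if a $\rho$-rational strategy exists, then some strategy is both $\varepsilon$-rational and $\varepsilon$-safe, where

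$$\varepsilon=C(\rho+\lambda)\ln^{n(m+2)}(1/\lambda).$$

The proof uses four lemmas. For a product $Y=\prod_sY(s)$ of nonempty polytopes, let $v_Y$ be the value when the attacker's mixed action at $s$ must lie in $Y(s)$. It is the unique solution of

$$v_Y(s)=\min_{p\in Y(s)}\max_aPv_Y(s,a,p).\tag{4}$$

*Lemma 1:* (i) If $Y'\subseteq Y$ differs from $Y$ only at $s$, then $v_{Y'}-v_Y$ is nonnegative and is largest at $s$.

(ii) There is a set $T(Y)\subseteq Y$, with at most one element for each vertex of each $Y(s)$, such that for all $s$, $a$ and $p\in Y(s)$,

$$Pv_Y(s,a,p)-v_Y(s)\ge-\sum_{y\in T(Y)}\Delta_y(s,a).$$

*Proof:* Let $F$ be the difference of the values of any two products that differ only at $s$. By (4), $|F(s')|\le(1-\lambda)\max|F|$ for $s'\ne s$, so $|F|$ is largest at $s$. Restricting the attacker cannot lower the value, which gives (i).

For (ii), let $y^*$ attain the minima in (4), so that $g_{y^*}=v_Y$. For a vertex $p$ of $Y(s)$, let $y$ equal $p$ at $s$ and $y^*$ elsewhere. Then $F=g_y-g_{y^*}$ is nonnegative because $y\in Y$, and it is largest at $s$ by the first paragraph. Hence

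$$Pv_Y(s,a,p)-v_Y(s)=-\Delta_y(s,a)+F(s)-PF(s,a,p)\ge-\Delta_y(s,a).$$

Let $T(Y)$ consist of these $y$. The left side is affine in $p$, so the claim follows. ■

*Lemma 2:* Let $\sigma$ be $\rho$-rational and let $y$ be stationary. Suppose that at each $s\in U_I$, the cell contains $y(s)$ and the probe is coordinatewise at most $2y(s)$. Then

$$\sum_{\kappa,a}\mu_I(\kappa,a)\Delta_y(s(\kappa),a)\le e2^n\rho+\lambda,$$

where $s(\kappa)$ is the current state of $\kappa$.

*Proof:* We bound the expected sum of $\Delta_y$ over the whole rehearsal. Let $\Lambda$ be the product of the factors $(1-k)z_b/y_b$ over the common actions played so far, with $\Lambda=0$ after an abort. We claim that $\Lambda^L$ is a supermartingale.

At a state with $k=1/2$, every factor is below 1 by (2). Otherwise $k=Kr$. Put $w_b=1-y_b/z_b$. For $|w|\le1/(2L)$, Taylor's theorem gives $(1-w)^{-L}\le1+Lw+4L^2w^2$. Summing over common actions, (2) gives $\sum z_bw_b\le y(\text{rare})\le k/2$ and $\sum z_bw_b^2\le9mr$. Therefore

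$$\sum_{b\text{ common}}z_b(z_b/y_b)^L\le1+Lk/2+36mL^2r\le1+Lk.$$

The expected multiplier of $\Lambda^L$ is thus at most $(1-k)^{L+1}(1+Lk)+k/2\le1$, which proves the claim.

By the maximal inequality, $\Lambda$ reaches $e$ with probability at most $e^{-L}\le\lambda^2$. At most $1/\lambda$ rounds remain in expectation, so the rounds from then on contribute at most $\lambda$. Any earlier history contains at most one rare action per state. Its probability is therefore at most $e2^n$ times its probability under $(\sigma,y)$. These rounds contribute at most $e2^n\rho$. ■

A *move* of an agent $I$ begins with a coin toss in line 9 after which, if $J$ survives, $I$ plays. The move includes that play. Between moves the agent may be paused for any length of time, or forever.

*Lemma 3:* Fix probes for a nonroot agent $I$ at its creation, with $\pi_I>0$. Count only its moves before some stopping time. Suppose that in these moves the attacker's true mixed action lies in the cell and is coordinatewise within a factor 2 of the probe. Then, given the history at creation:

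- $I$ plays $a$ at signature $\kappa$ at most $4^D\mu_I(\kappa,a)/\pi_I$ times in expectation;
- $I$ exits with signature $\kappa$ with probability at most $4^D\pi_I(\kappa)/\pi_I$.

*Proof:* Call a signature *inner* if its current state is an unmarked state of $U_I$. Merge the end of the game, entry into a marked state, an abort, and a retirement in line 9 into one outcome $\dagger$. The agent never moves after $\dagger$. In particular, a marked state can only be played through an agent that line 14 has already retired.

Let $\mu(\kappa)=\sum_a\mu_I(\kappa,a)$, and let $P_0$ be the transition law on signatures given by $x_I$ and the rehearsal's attacker. Then $\mu$ obeys flow conservation for $P_0$, with a source of mass $\pi_I$ at the starting signature $\kappa_j$.

By (2) and the hypothesis, each outcome other than $\dagger$ of a real move has conditional probability within a factor 2 of its $P_0$-probability. The outcome $\dagger$ has at least half its $P_0$-probability, because retirement has probability $k$ and the random abort has probability at most $2k$.

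Let $\nu(\kappa)$ be the expected number of real moves from $\kappa$. It is finite, and it vanishes where $\mu$ does. Order the other inner signatures so that the ratios $h=\pi_I\nu/\mu$ satisfy $h_1\ge h_2\ge\cdots$, and append a final 0. Let $X$ consist of the first $i$ signatures. Write $\mathrm{in}_0,\mathrm{out}_0$ for the rehearsal flows into and out of $X$, and $\mathrm{in},\mathrm{out}$ for the expected real flows. Then

$$\mathrm{out}_0=\mathrm{in}_0+\pi_I1_{\kappa_j\in X}>0,\qquad\mathrm{out}\le\mathrm{in}+1_{\kappa_j\in X}.$$

Also $\pi_I\,\mathrm{out}\ge h_i\,\mathrm{out}_0/2$ and $\pi_I\,\mathrm{in}\le2h_{i+1}\,\mathrm{in}_0$. It follows that $h_i\le\max(4h_{i+1},2)$, so $h_1\le4^D/2$. Both claims follow. ■

*Lemma 4:* Let $\theta$ be a stopping time no later than the alarm. Suppose each agent created before $\theta$ is assigned, at creation, probes extending its parent's and a set $T_I$ of $O(1)$ stationary strategies. Suppose each $y\in T_I$ satisfies the hypothesis of Lemma 2, and the attacker satisfies that of Lemma 3 up to $\theta$. Then

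$$E\sum_{t<\theta}\ \sum_{y\in T_{I_t}}\Delta_y(s_t,a_t)=O\big(L^{n(m+2)}(\rho+\lambda)\big).$$

*Proof:* Let $Z_j$ be the sum of $1/\pi_I$ over the agents of depth $j$ created before $\theta$. Agents of depth 1 have $\pi_I=1$, so $Z_1=O(L^{m+2})$.

If $I$ exits with signature $\kappa$, every child $J$ has $\pi_J=\pi_I(\kappa)$, whatever its own label is. By Lemma 3, this number is almost surely positive, and the conditional expectation of $1_{\text{exit}}/\pi_I(\kappa)$ is at most $D4^D/\pi_I$. Fact 3 now gives $EZ_{j+1}=O(L^{m+2})\,EZ_j$.

By Lemmas 2 and 3, the rounds played by $I$ contribute $O(\rho+\lambda)/\pi_I$ in conditional expectation. Summing over depths $j\le n$ finishes the proof. ■

*Proof of Theorem 1:* There are three parts. We show that BMS is rational, then that it is safe against $\tau$, and finally we remove the dependence on $\tau$.

*1) Rationality.* Let the real attacker be a stationary $y$. Let $\theta$ be the first time at which the game ends, the alarm rings, or $d(z_t,y(s_t))>\xi_t$. Before $\theta$, every cell contains the corresponding $y(s)$. Lemma 4 thus applies with probes $y$ and $T_I=\{y\}$. By (1), it remains to show that the game is over at $\theta$ with probability $1-O(\lambda)$.

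The game reaches round $H$ with probability at most $e^{-L}$. The binary relative entropy of $\alpha$ and $\beta$ is at least $(\sqrt\alpha-\sqrt\beta)^2$. So, by Chernoff's bound, an estimate from $N$ samples has $d(z,y(s))>L/N$ with probability at most $2me^{-L}$. There are $O(L)$ estimates, and these events have total probability $O(\lambda)$.

To bound the retirements, put $d_t=d(\tau_t,y(s_t))$ and $\Gamma_t=\prod_{i<t}\tau_i(b_i)/y(s_i,b_i)$. Since $\sum_b\sqrt{\tau_t(b)y(s_t,b)}\le1-d_t/2$, the process

$$\sqrt{\Gamma_t}\,\exp\Big(\sum_{i<t}d_i/2\Big)$$

is a supermartingale. With probability at least $1-\lambda$, it never exceeds $1/\lambda$. While the forecast is trusted, $\Gamma_t\ge\lambda(H+1)^{-nm}$. On this event, therefore, the sum of $d_t$ over trusted rounds is $O(L)$.

Before $\theta$, the triangle inequality for $\sqrt d$ gives $r_t\le4\xi_t+4d_t$ in trusted rounds, and $r_t\le2\xi_t$ in the others. Since $\sum_{t<H}\xi_t=O(L^2)$, the rates satisfy $\sum_tk_t=O(L^4)$.

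In round $t$, line 9 makes a geometric number of retirements, and line 14 makes one with probability at most $2k_t$. Given the past, their total $G_t$ satisfies

$$E\,(3/2)^{G_t}\le(1+2k_t)(1+k_t)\le e^{3k_t}.$$

Here we count the last round in full even if the alarm interrupts it. The maximal inequality gives $\sum_tG_t=O(\sum_tk_t+L)$ with probability at least $1-\lambda$. None of these constants depends on $C_1$. We choose $C_1$ so that the resulting $O(L^4)$ bound is below $C_1L^4$. This proves rationality.

*2) Safety against $\tau$.* Let the real attacker be $\tau$. Let $\theta$ be the first time at which the game ends, the alarm rings, or trust is lost.

The maximum in (3) is attained at the empirical frequencies, hence within a fixed set of at most $(H+1)^{nm}$ strategies. The likelihood ratio of each of these to $\tau$ is a martingale. By the maximal inequality and a union bound, trust is lost with probability at most $\lambda$. The defender plays optimally after an alarm, so

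$$\gamma(\mathrm{BMS},\tau)\ge Ev(s_\theta)-\lambda.\tag{5}$$

For $s\in U_I$, let $(j_b)$ be the vector in the label of $I$ at $s$. Let $Y_I(s)$ consist of the points $p$ of the cell with $2^{j_b}\le p_b\le2^{j_b+1}$ for all $b$. Elsewhere let $Y_I(s)$ be the whole simplex. Write $v_I=v_{Y_I}$. We claim that, on every play,

$$v(s_\theta)-v(s_0)\ \ge\ \sum_{t<\theta}\big[v_{I_t}(s_{t+1})-v_{I_t}(s_t)\big].\tag{6}$$

We prove the following from the leaves upward: if the path of $I$ from Fact 2 runs from $u$ to $u'$, its rounds contribute at most $v_I(u')-v_I(u)$ to the sum.

If no child of $I$ has played, the terms telescope. Otherwise let $f$ be the fork. The rounds played by $I$ itself contribute $v_I(f)-v_I(u)$. A child whose path ends at $f$ contributes at most 0, by induction. Only the child $J$ holding the last excursion can end elsewhere, and it contributes at most

$$v_J(u')-v_J(f)\le v_I(u')-v_I(f),$$

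by Lemma 1(i). This completes the induction. At the root it gives (6).

Now take $T_I=T(Y_I)$. When an agent is created, take the current forecast as the probe at its new state. Each $Y_I(s)$ has $O(1)$ vertices. For $s\in U_I$, it contains every forecast with that label, and any two of its points are coordinatewise within a factor 2. Lemma 4 therefore applies. Combining it with Lemma 1(ii), (5) and (6), we obtain

$$\gamma(\mathrm{BMS},\tau)\ge v(s_0)-O\big(L^{n(m+2)}(\rho+\lambda)\big).$$

*3) One strategy for all attackers.* An arbitrary attacker can be modified to play uniformly with probability $\lambda^2$ in each round. This changes every payoff by at most $\lambda$. So, for large enough $C$, every attacker admits an $\varepsilon$-rational BMS that earns at least $v(s_0)-\varepsilon$ against it.

Each BMS is a mixture of the finitely many strategies that are pure for $H$ rounds and then follow a fixed optimal stationary strategy. The $\varepsilon$-rational mixtures form a compact convex set $\mathcal R$. Attacker strategies can also be mixed, and $\gamma$ is bilinear. The minimax theorem gives

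$$\max_{\sigma'\in\mathcal R}\inf_\tau\gamma(\sigma',\tau)=\inf_\tau\max_{\sigma'\in\mathcal R}\gamma(\sigma',\tau)\ge v(s_0)-\varepsilon.$$

Any maximizer is the required strategy. ■

### C. Discussion on Convergence Rates

Fix a game. Let $\rho^*(\lambda)$ be the infimum of the achievable uniform regret bounds, and let $\varepsilon^*(\lambda)$ be the infimum when safety is required as well. Theorem 1 gives

$$\rho^*\le\varepsilon^*\le C(\rho^*+\lambda)\ln^{n(m+2)}(1/\lambda).$$

If $\rho^*=\lambda^{\alpha+o(1)}$ with $0\le\alpha\le1$, then $\varepsilon^*=\lambda^{\alpha+o(1)}$. Thus safety leaves the exponent unchanged, and only the logarithmic factor and the additive $\lambda$ can be improved.

The theorem also yields a payoff form of convergence in self-play. If both players have $\rho$-rational strategies, apply it to each, with $m$ bounding both action sets. The two resulting strategies are $\varepsilon$-rational and form a $2\varepsilon$-Nash equilibrium.

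The theorem is an existence result. The strategy depends on $\lambda$, the constant $C$ grows very quickly with $n$, and we do not claim that the minimax step is efficient.

## IV. Evaluation on a Hard Instance

Rationality in [2], [10] lets the learning time depend on the attacker. We now show that Theorem 1 fails completely under the corresponding weakening of its hypothesis.

### A. Markov Game

Fix $c\in(0,1)$. There are three absorbing states, Win, Loss and Isolated, which pay 1, 0 and $c$ per round. At $s_0$ the defender either *isolates*, receiving $c$ and moving to Isolated, or *engages*, receiving 0 and moving to $l_1$.

The attacker either stays quiet or strikes. Table I gives the remaining transitions. Its entries all pay 0, except that holding against a quiet attacker pays 1. The ladder $l_1,l_2,l_3$ is modeled on the Purgatory games of [9].

**TABLE I. Next state in the hard instance**

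| State | Defender | Quiet | Strike |
|---|---|---|---|
| $l_i$, $i=1,2,3$ | wait | $l_1$ | $l_{i+1}$, where $l_4=$ Win |
| $l_i$, $i=1,2,3$ | go | $w$ | Loss |
| $w$ | hold | $w$ | $l_1$ |
| $w$ | bet | $l_1$ | Win |

### B. Results

*Theorem 2:* In this game, the following hold for every $\lambda\le1/4$.

1. The value satisfies $v(s_0)\ge c$.
2. There is a strategy whose regret against each stationary $y$ is at most $C_y\sqrt\lambda$, where $C_y$ does not depend on $\lambda$.
3. Any strategy with regret at most $\eta$ against the always-quiet attacker earns at most $(\eta+2\lambda)/(1-c)+3\lambda^{1/8}$ against some attacker.

*Proof:* We use the infinite discounted play. Isolating proves the first claim.

For the second, put $\beta=\sqrt\lambda$. The defender engages. At $l_i$ it goes with probability $\beta$ if it has never seen a strike at $l_i$, and waits in all other cases. At $w$ it holds until it has seen a strike at $w$, and it bets on all later visits.

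Loss is reached only if the first strike at some $l_i$ coincides with a go. This has probability at most $3\beta$.

Call the play *settled* if it is absorbed, or if it is at $w$ and $y$ never strikes there. A play settled outside Loss pays 1 forever. Say that *progress* occurs when the play settles or the first strike at $w$ occurs. From an unsettled history, progress can be made as follows.

- At $w$, one strike suffices.
- At $l_j$, if $y$ strikes with positive probability at all of $l_j,\dots,l_3$, then waits and strikes lead to Win.
- Otherwise, waits and strikes lead to the first $l_i$ with $i\ge j$ at which $y$ never strikes. The defender goes from there to $w$ with probability $\beta$.

Hence progress occurs within four rounds with probability at least $c_y\beta$, where $c_y>0$ depends only on $y$. Two progress events suffice, so the play settles within $1+8/(c_y\beta)$ rounds in expectation. The payoff is at least

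$$1-3\beta-\lambda\big(1+8/(c_y\beta)\big)\ge1-C_y\sqrt\lambda.$$

For the third claim, a best response to the quiet attacker earns at least $(1-\lambda)^2$, by engaging, going and holding. The given strategy therefore isolates with probability at most $(\eta+2\lambda)/(1-c)$.

Let the attacker strike with probability $p=\lambda^{3/8}$ at each $l_i$ and $q=\lambda^{1/2}$ at $w$. Each go is fatal with probability $p$, so the expected number of stays at $w$ is at most $1/p$. After engaging, the defender has three sources of payoff.

- Reaching Win by the ladder in a given round requires three consecutive strikes. This contributes at most $\sum_t(1-\lambda)^tp^3=p^3/\lambda$.
- Each stay at $w$ contains at most one bet. Bets contribute at most $q/p$.
- Each stay lasts at most $1/q$ rounds in expectation. Holding contributes at most $\lambda/(pq)$.

Each of the three terms equals $\lambda^{1/8}$. ■

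The conflict persists for long-run average payoffs. With $\beta\in(0,1/2]$ fixed, the strategy above earns at least $1-3\beta$ against every stationary attacker. On the other hand, the discounted value at $l_1$ tends to 0, and either player can guarantee the limit of the discounted values in the long run, up to any error [15]. So every defender that engages can be held arbitrarily close to 0, although isolating would have secured $c$.

## V. Conclusion

In known finite zero-sum Markov games with observed actions, a uniform regret bound against stationary attackers can always be made safe, at the cost of logarithmic factors and an additive $\lambda$. A bound whose constant depends on the attacker can be incompatible with any positive guarantee.

It remains open whether the logarithmic factors are necessary, whether the safe strategy can be computed efficiently, and whether Theorem 1 survives when the attacker's actions are hidden.
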